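# Scouting Ahead: Minimax Rates for Tuning Heavy and Light Parameters under Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The UDO tuner of Wang, Trummer, and Basu selects $T_H$ settings of expensive ("heavy") parameters under a feedback delay $\tau$. For each setting, it tries $T_L$ settings of cheap ("light") parameters. We determine the best possible guarantees for this protocol, up to logarithmic factors. The minimax regret is of order $\min\{\tau+1,T_H\}+T_H^{1-1/d_H}+T_H(T_HT_L)^{-1/(d+2)}$, where $d$ is the near-optimality dimension and $d_H\le d$ is its heavy part. Our main result gives the exact minimax exponent for the error of the returned configuration when the delay is any fixed fraction of the horizon. It shows that immediate feedback on light parameters can compensate for late feedback on heavy ones. For a quadratic peak with two parameters of each kind and $T_L\le T_H$, a delay of 99% of the horizon costs only logarithmic factors.

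## 1 Introduction

We present two algorithms, *Sweep* and *Scout*, for the two-level tuning problem behind UDO [1], together with matching lower bounds. In this problem, **Heavy Parameters**, such as indexes, are costly to change. Their settings are requested $\tau$ rounds ahead, so that reconfigurations can be planned. **Light Parameters** can be changed after every benchmark run.

The main theorem of [1] states the regret bound

$$O\Big((1+\tau)\,T_H\Big(\frac{\log T_H}{T_H}\Big)^{\frac1{d+2}}\Big(\frac{\log T_L}{T_L}\Big)^{\frac2{(d+2)^2}}\Big).\tag{1}$$

It is accompanied by a bound on the deviation of the returned configuration from the optimum, also proportional to $1+\tau$. Later work made the cost of delay additive for a single level of parameters [4, 5]. For the deviation, $O(\log\log T)$ batches of feedback are known to suffice on a single level with $T$ evaluations [7]. These results treat all coordinates of a configuration alike. They do not determine what light evaluations are worth, or how much delay they can offset.

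Our contributions are the following.

- We show that the delay factor in (1) can be replaced by an additive term, and the exponent $2/(d+2)^2$ of $T_L$ by $1/(d+2)$. The bound has one further term, independent of $T_L$. We prove that every term is necessary.
- We determine the minimax deviation, up to logarithmic factors, for all budgets and for every delay that is a fixed fraction of the horizon. The upper bound uses random samples of light settings to forecast how much work each heavy setting will need.
- We show that a constant number of feedback batches often attains the delay-free exponent. This happens even in spaces where no constant number suffices if all parameters are heavy.

Section 2 defines the model. Sections 3 and 4 describe the algorithms. Section 5 states the guarantees, and Section 6 discusses related work. All proofs are in the appendix.

## 2 Formal Model

The configuration space is $C=C_H\times C_L$. Evaluating $z=(x,y)\in C$ returns an independent reward in $[0,1]$ with mean $f(z)$. We write $f^*=\sup f$ and call $\Delta(z)=f^*-f(z)$ the gap of $z$.

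**Definition 2.1.** A **Two-Level Tuner** runs for $T_H\ge2$ rounds. It chooses the heavy setting $x_t$ of round $t$ from its random seed and the results of rounds $1,\dots,t-\tau-1$. It then makes $T_L\ge1$ evaluations with heavy setting $x_t$, choosing each light setting from all results obtained so far. It reports a configuration $z_t=(x_t,y_t)$ after each round and returns a configuration $\hat z$ at the end. Its **Regret** and **Deviation** are

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^{T_H}\Delta(z_t),\qquad \mathrm{Dev}=\mathbb E\,\Delta(\hat z).$$

We write $N=T_HT_L$ and define $a\in(0,1]$ by $T_H=N^a$.

**Definition 2.2.** The spaces $C_H$ and $C_L$ carry trees of nested partitions, with $K_H$ and $K_L$ children per node. Parts may be empty, and the trees are **Complete** if none is. A **Cell** of depth $h$ is a product $A\times B$ of a heavy and a light cell of depth $h$. We say that it lies *above* $A$.

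Fix $\nu>0$ and $\rho\in(0,1)$, and let $\varepsilon_h=\nu\rho^h$. Define the ambient dimensions by $K_H=\rho^{-D_H}$, $K_L=\rho^{-D_L}$, and $D=D_H+D_L$.

**Definition 2.3.** A cell of depth $h$ is **Good** if it contains a point of gap at most $\varepsilon_h$. The class $\mathcal F$ consists of the functions that satisfy two conditions at every depth $h$.

- **(A1)** If $z,z'$ share a cell of depth $h$, then $\Delta(z')\le2\max\{\Delta(z),\varepsilon_h\}$.
- **(A2)** There are at most $\Gamma\rho^{-dh}$ good cells, and they lie above at most $\Gamma\rho^{-d_Hh}$ heavy cells.

We assume $0<d_H\le\min\{d,D_H\}$ and $d\le d_H+D_L$. The upper bounds on $d_H$ and $d$ lose no generality.

These conditions follow from the assumptions that [1] takes from HOO [2], applied to the product tree. There, cells of depth $h$ have diameter at most $\varepsilon_h$ under a dissimilarity $\ell$, and $\Delta(z')\le\Delta(z)+\max\{\Delta(z),\ell(z,z')\}$. This gives (A1). Cells also contain disjoint balls of radius proportional to $\rho^h$, and good cells contain only points of gap at most $2\varepsilon_h$. The packing bound that defines the near-optimality dimension $d$ therefore gives (A2), with $d_H=\min\{d,D_H\}$ at worst.

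**Example 2.4.** Let $C_H=C_L=[0,1]^2$, with dyadic squares and $\rho=1/2$. Then $D_H=D_L=2$. For a smooth function with a unique, nondegenerate peak, the $\varepsilon$-optimal set has width of order $\sqrt\varepsilon$. This gives $d=2$ and $d_H=1$.

Constants may depend on $\nu,\rho,K_H,K_L,d,d_H$, and $\Gamma$. Our algorithms do not need to know $d$, $d_H$, or $\Gamma$.

## 3 Algorithm Overview

UDO runs a separate light search for each heavy setting. In our algorithms, a heavy cell inherits the promising light cells of its parent. Light regions that were ruled out at a coarse scale are not searched again at finer scales.

Sweep targets regret. It processes one depth at a time and waits for feedback in between. All cells above one heavy cell share their rounds.

Scout targets deviation when the delay leaves time for only $M$ batches of heavy requests. It must descend many levels within one batch, without knowing which heavy cells will carry many good cells. It therefore restricts the search to random subsets of the light space, of all densities. A sparse subset is cheap to follow, and it tends to survive above those heavy cells that carry many good cells. The next batch gives more rounds to those heavy cells.

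## 4 Evaluating Configurations

### 4.1 Testing and Pruning

Fix a representative of each nonempty heavy cell and each nonempty light cell. To **test** a cell of depth $h$, we evaluate its pair of representatives $q_h=\lceil2\varepsilon_h^{-2}\log N\rceil$ times. The average is its *score*. A test may span several rounds with the same heavy setting.

Let $E$ be a set of tested cells of depth $h$. The operation $\mathrm{Expand}(E)$ keeps the cells whose score is within $4\varepsilon_h$ of the best score in $E$, and returns their nonempty children.

**Algorithm 1 (Sweep).** Start with $E=\{C\}$. For $h=0,1,\dots$, until the rounds run out:

1. For each heavy cell $A$ with $k_A\ge1$ cells of $E$ above it, test those cells in $\lceil k_Aq_h/T_L\rceil$ rounds.
2. Spend $\tau$ rounds at the representative of any cell of $E$.
3. Set $E\gets\mathrm{Expand}(E)$.

All reports and spare evaluations use representatives of cells of $E$.

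### 4.2 Picking Light Settings

Let $\bar h=\lceil\log N/\log(1/\rho)\rceil$. A **scout** of density $2^{-i}$ is a random set that contains each light cell of depth $\bar h$ independently with probability $2^{-i}$. A scout *hits* $A\times B$ if it contains $B$ or a descendant of $B$.

For each $i=0,\dots,\lceil\bar h\log_2K_L\rceil$, we draw $\lceil2\log_2N\rceil$ independent scouts. Their total number is $G=O(\log^2N)$.

### 4.3 Scheduling Heavy Settings

Scout takes an integer $M\ge1$ with $T'=T_H-(M-1)\tau>0$. It maintains a **catalog** of sets of heavy cells, each set lying at a single depth. The catalog never has more than $J=1+MG(\bar h+1)$ members.

For a set $S$ of depth at most $g$, let $S^{(g)}$ consist of the nonempty depth-$g$ heavy cells contained in members of $S$. A heavy cell $A$ of depth $g$ has the allowance

$$R_g(A)=\sum_{S\text{ in the catalog}:\ A\in S^{(g)}}\Big\lfloor\frac{T'}{J^2\,|S^{(g)}|}\Big\rfloor .\tag{2}$$

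**Algorithm 2 (Scout).** Initially, the catalog contains only $\{C_H\}$, at depth zero. For each batch $j=1,\dots,M$:

1. Compute all allowances from the current catalog.
2. For each scout $Y$, set $E=\{C\}$ and do the following for $g=0,\dots,\bar h$.
   - *List* the cells of $E$ that $Y$ hits.
   - Spend $R_g(A)$ rounds at each heavy cell $A$ of depth $g$. If these rounds suffice to test all listed cells above $A$, test them. Otherwise $A$ *overflows*, and none of them is tested.
   - Record the set of heavy cells above which a cell was tested.
   - Set $E\gets\mathrm{Expand}(\text{cells just tested})$.
3. Add the recorded sets to the catalog. If $j<M$, idle for $\tau$ rounds.

Return the representative that maximizes its score minus $\varepsilon_g$ over all tests, where $g$ is the depth of the test. If no test was made, return any point.

The allowances at one depth sum to at most $T'/J$, and there are fewer than $J$ combinations of batch, scout, and depth. Hence Scout uses at most $T_H$ rounds. The heavy settings of a batch are fixed in Step 1, so Scout respects the delay.

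## 5 Theoretical Analysis

### 5.1 Regret of Sweep

**Theorem 5.1 (Regret of Sweep).** *For every $f\in\mathcal F$, Sweep satisfies*

$$\mathrm{Reg}=O\Big(\min\{\tau+1,T_H\}+T_H^{1-1/d_H}+T_H\Big(\frac{\log N}{N}\Big)^{\frac1{d+2}}\Big).$$

*If $d_H=1$, the middle term is replaced by $\log T_H$.*

Define the delay-free exponent

$$\sigma_\infty=\min\Big\{\frac a{d_H},\frac1{d+2}\Big\},\qquad\text{so that}\qquad N^{-\sigma_\infty}=\max\big\{T_H^{-1/d_H},N^{-1/(d+2)}\big\}.$$

**Theorem 5.2 (Regret of Any Tuner).** *Let the trees be complete and let $\Gamma$ be a sufficiently large constant. Every two-level tuner satisfies*

$$\sup_{\mathcal F}\mathrm{Reg}=\Omega\big(\min\{\tau+1,T_H\}+T_HN^{-\sigma_\infty}\big),\qquad\sup_{\mathcal F}\mathrm{Dev}=\Omega(N^{-\sigma_\infty}).$$

For $T_L\ge2$, the last term of Theorem 5.1 is at most a constant times (1), even with $\tau=0$. It is polynomially smaller in $T_L$. The other two terms cannot be avoided. In particular, (1) cannot hold uniformly in $T_L$, since it tends to zero as $T_L\to\infty$ with $T_H$ fixed.

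### 5.2 Deviation of Scout

**Definition 5.3.** A **Chain** of length $M$ is a real sequence $(s_j,c_j,\kappa_j,\lambda_j)_{j=0}^M$ that starts at $(0,0,0,0)$ and satisfies the following for $1\le j\le M$, where $u_j=c_{j-1}+D_H(s_j-s_{j-1})$.

- **(C1)** $s_j\ge s_{j-1}$, $\ 0\le c_j\le d_Hs_j$, and $c_j+\kappa_j\le ds_j$.
- **(C2)** $0\le\lambda_j\le\kappa_j\le\kappa_{j-1}-\lambda_{j-1}+D_L(s_j-s_{j-1})$.
- **(C3)** $u_j\ge a$ or $u_j+\lambda_j+2s_j\ge1$.

We set $\sigma_M=\min\{\sigma_\infty,\min s_M\}$, where the inner minimum is over all chains of length $M$.

The inner minimum is the least value of $2^M$ linear programs, so it is attained. A chain describes a way to obstruct $M$ batches. After batch $j$, the search is stuck at accuracy $N^{-s_j}$. There are $N^{c_j}$ promising heavy cells, each with $N^{\kappa_j}$ promising light cells, of which a fraction $N^{-\lambda_j}$ lead further. Batch $j$ must be spread over $N^{u_j}$ heavy cells. By (C3), it lacks either the rounds to visit them or the evaluations to find a way forward.

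The next two theorems are our main result.

**Theorem 5.4 (Deviation of Scout).** *There is a constant $b$ such that, for all $f\in\mathcal F$ and all $M$ with $T'=T_H-(M-1)\tau>0$, Scout satisfies*

$$\mathrm{Dev}\le b\,\Big(\frac{MT_H}{T'}\log_2N\Big)^{b}\,N^{-\sigma_M}.$$

**Theorem 5.5 (Deviation of Any Tuner).** *Fix $M$. Let the trees be complete and let $\Gamma$ be a sufficiently large constant. If $T_H\le M(\tau+1)$, every two-level tuner satisfies*

$$\sup_{\mathcal F}\mathrm{Dev}=\Omega(N^{-\sigma_M}).$$

*The constants may depend on $M$, but not on $T_H$, $T_L$, or $\tau$.*

Let $\tau=\lfloor\beta T_H\rfloor$ for a fixed $\beta\in(0,1]$, and let $M=\lceil1/\beta\rceil$. Then $T'=\Omega(T_H)$ and $T_H\le M(\tau+1)$. *The minimax deviation is therefore $N^{-\sigma_{\lceil1/\beta\rceil}}$, up to logarithmic factors, for all $T_H$ and $T_L$.*

### 5.3 Cost of Delay

**Theorem 5.6 (Values of the Exponent).** *Let $d^\circ=\min\{d,a(d+2)\}$.*

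1. *$\sigma_1=\min\{a/D_H,\ 1/(D_H+\min\{d,D_L\}+2)\}$.*
2. *$\sigma_\infty-\sigma_M\le\theta^M\sigma_\infty$, where $\theta=\max\{1-d_H/D_H,\ (D-d)/(D+2)\}<1$.*
3. *If $d_H<d^\circ$, then $\sigma_M=\sigma_\infty=1/(d+2)$ for all $M\ge(D-d_H)/(d^\circ-d_H)$.*
4. *If $d^\circ\le d_H<D_H$, then $\sigma_M<\sigma_\infty$ for all $M$.*
5. *If $D_H\le d^\circ$ and $D_L\le d+2$, then $\sigma_2=\sigma_\infty=1/(d+2)$.*

Part 2, with $M$ growing slowly, shows that the minimax deviation is $N^{-\sigma_\infty+o(1)}$ whenever $\tau=o(T_H)$. For $d_H<D_H$, Parts 3 and 4 decide exactly when a constant number of batches attains the delay-free exponent.

**Example 5.7.** Continue Example 2.4 with $T_L\le T_H$. Then $\sigma_1=1/6$ and $\sigma_2=\sigma_\infty=1/4$. For $T_H=T_L=T$, the bounds compare as follows, ignoring logarithms.

| | From (1) | This paper |
|---|---|---|
| Regret | $(1+\tau)T^{5/8}$ | $\tau+T^{1/2}$ |
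| Deviation | $(1+\tau)T^{-3/8}$ | $T^{-1/2}$ for all $\tau\le0.99\,T$ |

If all four parameters are heavy, then $D_H=4$ and $d_H=d=2$. By Part 4, every delay that is a fixed fraction of the horizon then costs a polynomial factor.

## 6 Related Work

The protocol comes from UDO [1], and the assumptions from HOO [2]. For a single level with horizon $T$, Procrastinated Tree Search [3] reduces the delay factor to $(1+\tau/\log T)^{1/(d+2)}$. The phased pruning algorithm of Liu, Kang, and Lee [4] has regret $\tilde O(T^{(d+1)/(d+2)}+\tau)$ under a constant delay. Liu, Chen, and Huang [5] treat arbitrary delay sequences. Sweep is a direct two-level adaptation of the pruning method of [4, 6], and for $T_L=1$ it recovers the rate of [4].

Batched Lipschitz bandits attain the optimal regret exponent with $O(\log\log T)$ batches [6], also when the dimension is unknown [8]. The same number suffices for the deviation [7]. In that model, all coordinates of a batch are committed together. Bayesian optimization has considered parameters that are shared within a batch [9] or costly to switch [10]. We know of no earlier minimax rates for delays that affect only some coordinates.

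Our proofs borrow several ideas. Random probes for estimating the size of a search tree go back to Knuth [11], and counting by geometrically decreasing sampling rates to Flajolet and Martin [12]. Hiding a peak in nested cells is standard [13]. Arguing batch by batch follows lower bounds for finitely many arms [14]. The conditioned random tree in Appendix D is a size-biased tree in the sense of Lyons, Pemantle, and Peres [15].

## 7 Conclusion

We determined, up to logarithmic factors, the minimax regret of two-level tuning and its minimax deviation under delays proportional to the horizon. The upper bounds concern Sweep and Scout, which share information across heavy settings. Whether UDO's nested search attains them remains open, as do the exact logarithmic factors.

## A Analysis of Sweep

Each test uses fresh evaluations of a point that is fixed when the test starts, and there are at most $N$ tests. By Hoeffding's inequality, with probability at least $1-2N^{-3}$, every score of depth $h$ is within $\varepsilon_h$ of the value of its representative. We then say that *tests are accurate*.

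Fix nested cells $A_h^*\times B_h^*$, one per depth, on each of which $\sup f=f^*$. They exist because the trees branch finitely, and they are good. The parent of any good cell is good.

Let $w$ be the least integer with $\rho^{w-1}\le1/16$, and put $g^-=\max\{g-w,0\}$. A nonempty cell of depth $g$ is **fair** if its ancestor at depth $g^-$ is good. The root is fair. By (A2), there are $O(\rho^{-dg})$ fair cells of depth $g$, above $O(\rho^{-d_Hg})$ heavy cells. By (A1), their points have gap $O(\rho^g)$.

**Lemma A.1.** *Suppose tests are accurate and a tested set $E$ of depth $h$ contains a good cell. Then $\mathrm{Expand}(E)$ keeps every good cell of $E$ and returns only fair cells.*

*Proof.* Every score is at most $f^*+\varepsilon_h$. By (A1), a good cell has score at least $f^*-3\varepsilon_h$, so it is kept. Any kept cell has score at least $f^*-7\varepsilon_h$, so its representative has gap at most $8\varepsilon_h$. By (A1), all its points have gap at most $16\varepsilon_h$. The choice of $w$ makes its nonempty children fair. ∎

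*Proof of Theorem 5.1.* Inaccurate tests contribute at most $2T_HN^{-3}=O(1)$, so assume accuracy. By Lemma A.1 and induction, the set $E$ of phase $h$ contains $A_h^*\times B_h^*$ and consists of fair cells. Each round of that phase has gap $O(\rho^h)$, and the phase lasts

$$O\big(\tau+\rho^{-d_Hh}+\rho^{-(d+2)h}\log N/T_L\big)$$

rounds. Put $\delta=\max\{T_H^{-1/d_H},(\log N/N)^{1/(d+2)}\}$. Phases with $\rho^h<\delta$ contribute $O(T_H\delta)$ in total. The other phases contribute at most a constant times

$$\sum_{h:\ \rho^h\ge\delta}\Big(\tau\rho^h+\rho^{(1-d_H)h}+\rho^{-(d+1)h}\frac{\log N}{T_L}\Big).$$

The first terms sum to $O(\tau)$. The second terms sum to $O(1)$, $O(\log T_H)$, or $O(T_H^{1-1/d_H})$, according as $d_H<1$, $d_H=1$, or $d_H>1$. The third terms sum to $O(T_H(\log N/N)^{1/(d+2)})$. Finally, regret never exceeds $T_H$. ∎

## B Analysis of Scout

We prove Theorem 5.4. Let $k(h)$ be the number of good cells above $A_h^*$, so that $1\le k(h)\le\Gamma\rho^{-dh}$. Define

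$$v(h)=\frac{k(h)}{K_L^{h}},\qquad m(h)=\min\Big\{\rho^{-d_Hh},\frac{\rho^{-dh}}{k(h)}\Big\},\qquad\phi(g,h)=\min\Big\{k(g),\frac{v(g)}{v(h)}\Big\}.$$

Parents of good cells are good, so $v$ is nonincreasing. Hence $\phi(g,h)\ge1$ for $g\le h$.

**Step 1: every depth has a suitable scout.** We claim that, with probability at least $1-(\bar h+1)N^{-2}$, each $h\le\bar h$ has a scout $Y_h$ with the following properties.

- **(S1)** It hits a good depth-$h$ cell above $A_h^*$.
- **(S2)** For each $g\le h$, it hits $O(\phi(g^-,h)\log N)$ fair depth-$g$ cells above $A_g^*$.
- **(S3)** The fair depth-$h$ cells that it hits lie above $O(m(h)\log N)$ heavy cells.

Choose $i$ with $1\le2^{-i}v(h)K_L^{\bar h}<2$. This density is available because $1\le v(h)K_L^{\bar h}\le K_L^{\bar h}$. A scout of this density fails (S1) with probability at most $1/e$. It hits a given cell of depth $g$ with probability at most $2K_L^{-g}/v(h)$.

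At most $v(g^-)K_L^g=O(k(g^-))$ fair cells lie above $A_g^*$. In expectation, at most $2v(g^-)/v(h)$ of them are hit. Also, the expected number of fair depth-$h$ cells that are hit is $O(\rho^{-dh}/k(h))$.

By Markov's inequality, with probability at least $7/8$, none of these $h+2$ counts exceeds $8(\bar h+2)$ times its expectation. Together with the deterministic counts of fair cells, this gives (S2) and (S3). One scout is therefore suitable with probability at least $1-1/e-1/8>1/2$. There are $\lceil2\log_2N\rceil$ independent copies, and a union bound over $h$ proves the claim.

From now on, assume that all $Y_h$ exist and that tests are accurate. The complementary event contributes $O(1/N)$ to the deviation. This is negligible because $\sigma_M\le1/2$.

**Step 2: a scout arrives or is blocked.** In a given batch, say that $Y_h$ is *blocked at $g$* if $g\le h$ is the first depth at which $A_g^*$ overflows for $Y_h$. If there is no such depth, $Y_h$ *arrives*.

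The ancestors of the cell in (S1) are good, are hit by $Y_h$, and lie above the cells $A_g^*$. Apply Lemma A.1 inductively. At each depth up to the block, or up to $h$ if there is none, the corresponding ancestor is listed and all listed cells are fair.

Thus a scout $Y_h$ that arrives tests a good cell of depth $h$. By (S3), it also records a set $S\ni A_h^*$ with $|S|=O(m(h)\log N)$. We call depth $h$ *charted* once the catalog contains such a set. Depth zero is charted from the start.

**Step 3: what a block implies.** Suppose $Y_h$ is blocked at $g$, and some depth $p\le g^-$ was charted before the batch, by a set $S$. Put $U=m(p)K_H^{g^--p}$. Then $A_g^*\in S^{(g)}$ and $|S^{(g)}|=O(U\log N)$.

By (2), either $J^2|S^{(g)}|>T'$, or $A_g^*$ receives at least $T'T_L/(2J^2|S^{(g)}|)$ evaluations. By (S2), its listed cells need only $O(\phi(g^-,h)\rho^{-2g^-}\log^2N)$ evaluations. Since it overflows,

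$$\Lambda U\ge T_H\qquad\text{or}\qquad\Lambda U\,\phi(g^-,h)\,\rho^{-2g^-}\ge N.\tag{3}$$

Here $\Lambda=b_0\big(M(T_H/T')\log_2N\big)^{b_0}$ for a sufficiently large constant $b_0\ge\Gamma$.

Let $h^*\ge0$ be the largest integer with $\Lambda^{1/d_H}\rho^{-h^*}<N^{\sigma_M}$. If there is none, the theorem follows from $\mathrm{Dev}\le1$. Note that $h^*\le\bar h$.

If $h\le h^*$ and $Y_h$ is blocked at $g$, then *$g^-$ was not charted before the batch*. Otherwise we could take $p=g^-$, and $\sigma_M\le\sigma_\infty$ would give

$$\Lambda U\le\Lambda\rho^{-d_Hg^-}<T_H,\qquad\Lambda U\phi(g^-,h)\rho^{-2g^-}\le\Lambda\rho^{-(d+2)g^-}<N.$$

This contradicts (3).

**Step 4: repeated blocks form a chain.** Suppose that $Y_{h^*}$ is blocked in all $M$ batches. Let $h_j\le h^*$ be the least depth whose scout is blocked in batch $j$. If it is blocked at $g$, put $g_j=g^-$. Set $g_0=0$.

By Step 3, $g_j$ is not charted before batch $j$. In particular $g_j\ge1$, so $g_j<h_j$. By Step 2, all depths smaller than $h_j$ are charted after batch $j$. Therefore $g_j$ is charted after batch $j$, and $g_{j+1}\ge h_j$ for $j<M$.

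For $j\ge1$, define

$$N^{s_j}=\Lambda^{1/d_H}\rho^{-g_j},\quad N^{\kappa_j}=k(g_j),\quad N^{\lambda_j}=\phi(g_j,h_j),\quad c_j=\min\{d_Hs_j,\ ds_j-\kappa_j\}.$$

We check the three conditions.

- We have $N^{c_j}\ge\Lambda m(g_j)\ge1$, which gives (C1).
- The inequalities $0\le\lambda_j\le\kappa_j$ and $\kappa_1\le D_Ls_1$ are immediate. For $j\ge2$, we have $v(g_j)\le v(h_{j-1})\le v(g_{j-1})N^{-\lambda_{j-1}}$. Multiplying by $K_L^{g_j}$ gives (C2).
- We have $N^{u_j}\ge\Lambda m(g_{j-1})K_H^{g_j-g_{j-1}}$, where the case $j=1$ uses $D_H\ge d_H$. Now (3) with $p=g_{j-1}$ gives (C3).

This is a chain with $s_M<\sigma_M$, which is impossible.

Hence $Y_{h^*}$ arrives in some batch, and some test of depth $h^*$ has score at least $f^*-3\varepsilon_{h^*}$. The output rule gives $\Delta(\hat z)\le4\varepsilon_{h^*}$. By maximality of $h^*$, this is at most $(4\nu/\rho)\Lambda^{1/d_H}N^{-\sigma_M}$. ∎

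## C Lower Bound on Regret

Let $\mathcal T$ be a nonempty set of cells that is closed under taking parents. Let $h(z)$ be the largest depth of a cell of $\mathcal T$ containing $z$, possibly infinite. With $\gamma=\min\{\nu,1/4\}$, define

$$f_{\mathcal T}(z)=\tfrac12-\gamma\rho^{h(z)}.$$

Rewards are Bernoulli. For means $p,q\in[1/4,1/2]$, their Kullback–Leibler divergence is at most $6(p-q)^2$.

**Lemma C.1.** *Suppose $\mathcal T$ contains an infinite path. Suppose that at each depth $h$ it has $O(\rho^{-dh})$ cells, above $O(\rho^{-d_Hh})$ heavy cells. Then $f_{\mathcal T}\in\mathcal F$ if $\Gamma$ is a sufficiently large constant.*

*Proof.* The function varies by at most $\gamma\rho^h$ on a cell of depth $h$, which gives (A1). We have $f^*=1/2$ and $\Delta(z)=\gamma\rho^{h(z)}$. Every good cell therefore has an ancestor in $\mathcal T$ at most a constant number of levels higher. This gives (A2). ∎

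These functions are Lipschitz for the tree dissimilarity, which equals $\varepsilon_h$ for points whose deepest common cell has depth $h$. The lower bounds thus also apply under the assumptions of [1, 2].

*Proof of Theorem 5.2.* First let $\mathcal T$ be a uniformly random infinite path. The first $\min\{\tau+1,T_H\}$ heavy settings are independent of it. Since $K_H\ge2$, each misses its depth-one heavy cell with probability at least $1/2$, and the report then has gap $\gamma$. This gives the first term.

Next fix $h$. Take a heavy subtree of height $h$ that is a single path, except that it branches fully in its last $\lfloor hd_H/D_H\rfloor$ levels. Take a similar light subtree that branches in its last $\lfloor h(d-d_H)/D_L\rfloor$ levels, or in none if $D_L=0$. Their product $\mathcal T_0$ obeys the counts of Lemma C.1. It has $\Theta(\rho^{-dh})$ leaves, spread evenly above $\Theta(\rho^{-d_Hh})$ heavy cells.

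Obtain $\mathcal T$ by attaching a uniformly random infinite path to a uniformly random leaf. Compare the joint laws of the path and the tuner's history under $f_{\mathcal T_0}$ and under $f_{\mathcal T}$. Under $f_{\mathcal T_0}$, path and history are independent. Each of the following choices of $h$ makes the total variation distance at most $1/4$.

- Take the least $h$ with at least $4T_H$ heavy leaves. The chosen one is then visited with probability at most $1/4$. Here $\rho^h=\Omega(T_H^{-1/d_H})$.
- By the chain rule, the divergence is $O(N\rho^{(d+2)h})$. Take the least $h$ for which this bound is at most $1/8$, and apply Pinsker's inequality. Here $\rho^h=\Omega(N^{-1/(d+2)})$.

Under $f_{\mathcal T_0}$, any given report lies in the depth-$(h+1)$ cell of the path with probability at most $1/2$. So does the output. Under $f_{\mathcal T}$, each therefore has gap at least $\gamma\rho^h$ with probability at least $1/4$. Averaging over the path proves both claims. ∎

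## D Lower Bound on Deviation

We prove Theorem 5.5. By Theorem 5.2, we may assume $\sigma_M<\sigma_\infty$. Take a chain with $s_M=\sigma_M$.

This chain satisfies $c_j\le u_j$. Indeed, by (C3), either $u_j\ge a\ge d_Hs_j\ge c_j$, or $u_j\ge1-2s_j-\lambda_j\ge ds_j-\kappa_j\ge c_j$.

Let $Q>1$ be a constant to be fixed last, and define $\eta$ by $N^{d_H\eta}=Q^4$. For all $j\ge1$, add $\eta$ to $s_j$ and $d_H\eta$ to $c_j$. This preserves (C1), (C2), and $c_j\le u_j$. It strengthens (C3) to

$$N^{u_j}\ge Q^4T_H\qquad\text{or}\qquad N^{u_j+\lambda_j+2s_j}\ge Q^4N.\tag{4}$$

Put $h_j=\lfloor s_j\log N/\log(1/\rho)\rfloor$. Below, hidden constants may depend on $M$, but not on $Q$, $\Gamma$, the chain, or the budgets.

### D.1 A Random Tree

We build stages $j=0,\dots,M$. Stage $j$ consists of a set $X_j$ of heavy cells of depth $h_j$. Each $A\in X_j$ has a list $L_j(A)$ of $k_j$ light cells of depth $h_j$. Stage zero is the root, with $k_0=1$.

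For $j<M$, let $r_j$ and $r_j'$ be the largest integers in $[0,h_{j+1}-h_j]$ such that

$$K_H^{r_j}\le N^{(c_{j+1}-c_j)_+},\qquad K_L^{r'_j}\le N^{(\kappa_{j+1}-\kappa_j+\lambda_j)_+}.$$

Also set

$$p_j=\min\{1,N^{c_{j+1}-c_j}\},\qquad k_j'=\min\big\{k_j,\lceil N^{\min\{\kappa_j-\lambda_j,\,\kappa_{j+1}\}}\rceil\big\}.$$

Every heavy cell $A$ of depth $h_j$ receives two *marks* of stage $j$. All marks are independent.

- The heavy mark $\Xi_j(A)$ is empty with probability $1-p_j$. Otherwise, choose a uniformly random heavy cell of depth $h_{j+1}-r_j$ inside $A$. Then $\Xi_j(A)$ consists of all depth-$h_{j+1}$ heavy cells inside the chosen one.
- The light mark is a uniformly random $k'_j$-element subset of $\{1,\dots,k_j\}$. If $A\in X_j$, it selects a sublist of $L_j(A)$.

Set $X_{j+1}=\bigcup_{A\in X_j}\Xi_j(A)$. All members of $\Xi_j(A)$ receive the same list, built as follows. From each selected light cell, follow first children down to depth $h_{j+1}-r'_j$. Then take all depth-$h_{j+1}$ cells inside the cell reached. Thus $k_{j+1}=k'_jK_L^{r'_j}$.

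Let $\mathcal T$ consist of all cells $A\times B$ with $A\in X_j$ and $B\in L_j(A)$ for some $j$, together with their ancestors. Write $P_0$ for the law of the marks and $\mu_j$ for the mean of $|X_j|$ under $P_0$. By (C2), $c_j\le u_j$, and induction,

$$\mu_j=\Theta(N^{c_j}),\qquad k_j=\Theta(N^{\kappa_j}),\qquad k'_j/k_j=O(N^{-\lambda_j}).\tag{5}$$

Define a further law $P_j$ as follows. Choose a uniformly random heavy cell $A_j$ of depth $h_j$, and let $A_i$ be its ancestor of depth $h_i$. For each $i<j$, condition $\Xi_i(A_i)$ to contain $A_{i+1}$. Under $P_0$, all heavy cells of depth $h_j$ are equally likely to belong to $X_j$. Hence

$$P_j(A_j=A,\ \cdot\ )=P_0(A\in X_j,\ \cdot\ )/\mu_j.\tag{6}$$

The *hard instance* is the function of the following tree. Draw $\mathcal T$ from $P_M$, choose $B$ uniformly from $L_M(A_M)$, and attach a uniformly random infinite path to $A_M\times B$.

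**Lemma D.1.** *If $\Gamma$ is a sufficiently large constant, the hard instance belongs to $\mathcal F$ with probability at least $3/4$.*

*Proof.* Under $P_M$, every member of $X_j$ other than $A_j$ descends from one of the $K_H^{r_i}-1$ cells of $\Xi_i(A_i)\setminus\{A_{i+1}\}$, for some $i<j$. These cells evolve without conditioning. If $r_i>0$ then $p_i=1$, so $K_H^{r_i}-1\le\mu_{i+1}/\mu_i$ in all cases. The mean of $|X_j|$ is therefore at most $1+\sum_{i<j}\mu_j/\mu_i=O(N^{c_j})$. By Markov's inequality, with probability at least $3/4$ we have $|X_j|=O(N^{c_j})$ for all $j$.

On that event, (C1) gives $|X_j|=O(\rho^{-d_Hh_j})$ and $|X_j|k_j=O(\rho^{-dh_j})$. Consider a depth $h\in(h_j,h_{j+1}]$. The number of heavy cells used by $\mathcal T$, and the number of cells above each, are

$$|X_{j+1}|\,K_H^{-\min\{r_j,\,h_{j+1}-h\}}\qquad\text{and}\qquad k_{j+1}K_L^{-\min\{r'_j,\,h_{j+1}-h\}}.$$

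Both expressions are log-convex in $h$. At $h=h_j$, they are at most $|X_j|$ and $k_j$. The bounds at the two endpoints therefore extend to the depths between them. Beyond depth $h_M$ there is a single path, and Lemma C.1 applies. ∎

### D.2 Hiding the Next Stage

Divide the rounds into $M$ consecutive blocks of length at most $\tau+1$. The heavy settings of blocks $1,\dots,j+1$ are determined by the seed and the history of blocks $1,\dots,j$.

Fix $1\le j\le M$. Under $P_j$, let $W$ consist of $A_j$, the tuner's seed, and all marks except those of stage at least $j$ on cells inside $A_j$. Let $f^-$ be the function of the tree in which $\Xi_j(A_j)$ is replaced by the empty set. For $j=M$, let $f^-=f_{\mathcal T}$. In both cases, $W$ determines $f^-$.

A *completion* is a random variable $\zeta$, jointly distributed with $W$, together with a function $f^\zeta:C\to[1/4,1/2]$ determined by $(W,\zeta)$. We require that:

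- $f^\zeta=f^-$ outside $A_j\times C_L$;
- $|f^\zeta-f^-|\le\gamma\rho^{h_j}$;
- $\Pr(f^\zeta(z)\ne f^-(z)\mid W)=O(N^{-\lambda_j})$ for every $z$.

We use three completions:

1. the remaining marks under $P_j$, with the function $f_{\mathcal T}$;
2. for $j<M$, the remaining marks and $A_{j+1}$ under $P_{j+1}$, with the function $f_{\mathcal T}$;
3. for $j=M$, the attached path, with the hard instance.

The second is well defined because $W$ has the same law under $P_j$ and $P_{j+1}$. In each case, the function can change only on cells $A_j\times B$ with $B$ in a uniformly random sublist of $L_j(A_j)$. By (5) and $\lambda_M\le\kappa_M$, that sublist has relative size $O(N^{-\lambda_j})$.

Put $n_j=Q^2T_HN^{-u_j}$. Let $\mathcal E_j$ be the event that more than $n_j$ rounds of blocks $1,\dots,j$ have $x_t\in A_j$.

**Lemma D.2.** *Suppose $\mathcal E_j$ has probability $O(1/Q)$ when the tuner runs on one completion. Then, for every completion, the laws of $(W,\zeta,\text{history of blocks }1,\dots,j)$ under $f^\zeta$ and under $f^-$ have total variation distance $O(1/Q)$.*

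*Proof.* Stop the tuner just before a round that would cause $\mathcal E_j$. It then makes at most $\lfloor n_j\rfloor T_L$ evaluations in $A_j\times C_L$. Under $f^-$, its history is independent of $\zeta$ given $W$. By the chain rule, the divergence from the stopped law under $f^-$ to the stopped law under $f^\zeta$ is

$$O\big(\lfloor n_j\rfloor\,T_L\,N^{-\lambda_j-2s_j}\big).$$

This is zero in the first case of (4), and $O(Q^{-2})$ in the second. By Pinsker's inequality, the stopped laws have distance $O(1/Q)$ for every completion.

Apply this to the given completion. It shows that stopping has probability $O(1/Q)$ under $f^-$. That probability does not depend on the completion. Hence stopping has probability $O(1/Q)$ under every completion, and removing the stopping rule changes each law by $O(1/Q)$. ∎

**Lemma D.3.** *When the tuner runs on $f_{\mathcal T}$, we have $P_j(\mathcal E_j)=O(1/Q)$ for $1\le j\le M$.*

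*Proof.* Let $0\le j<M$, and assume the claim for $j$ if $j\ge1$. We prove it for $j+1$. Let $n(A)$ count the rounds of blocks $1,\dots,j+1$ with $x_t\in A$. These counts are determined by the seed and the first $j$ blocks.

By (6), the mean of $n(A_j)$ under $P_j$ is at most $T_H/\mu_j$. Thus, except with probability $O(1/Q)$,

$$n(A_j)\le QT_HN^{-c_j}.$$

By Lemma D.2 for the first completion, the same holds when the tuner runs on $f^-$.

Now draw the second completion, while still running the tuner on $f^-$. Given $W$ and the history, $A_{j+1}$ is uniform among the $\Theta(N^{u_{j+1}-c_j})$ heavy cells of depth $h_{j+1}$ inside $A_j$. By Markov's inequality, except with probability $O(1/Q)$,

$$n(A_{j+1})\le Q^2T_HN^{-u_{j+1}}=n_{j+1}.$$

Lemma D.2 for the second completion transfers this bound to $P_{j+1}$. For $j=0$, the counts depend only on the seed, so no transfer is needed. ∎

### D.3 Completing the Proof

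By Lemma D.3, we may apply Lemma D.2 with $j=M$ to the third completion. Under $f^-$, the output lies in the depth-$(h_M+1)$ cell of the attached path with probability at most $1/2$. Fix $Q$ so large that this probability is at most $5/8$ under the hard instance.

By Lemma D.1, with probability at least $1/8$ the hard instance belongs to $\mathcal F$ and

$$\Delta(\hat z)\ge\gamma\rho^{h_M}\ge\gamma\,Q^{-4/d_H}N^{-\sigma_M}.$$

Hence some member of $\mathcal F$ has deviation $\Omega(N^{-\sigma_M})$. ∎

## E Values of the Exponent

We prove the five parts of Theorem 5.6.

*Part 1.* We have $u_1=D_Hs_1$. The largest feasible $\lambda_1$ is $\min\{d,D_L\}s_1$, attained with $c_1=0$. Condition (C3) gives the formula. Its value is at most $\sigma_\infty$, because $d_H\le D_H$ and $d\le D_H+\min\{d,D_L\}$.

*Part 2.* By (C1)–(C3), one of the following holds for each $j$:

$$d_Hs_{j-1}+D_H(s_j-s_{j-1})\ge a\ge d_H\sigma_\infty,$$

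$$(d+2)s_{j-1}+(D+2)(s_j-s_{j-1})\ge1\ge(d+2)\sigma_\infty .$$

Either one implies $(\sigma_\infty-s_j)_+\le\theta(\sigma_\infty-s_{j-1})_+$.

*Part 3.* Here $\sigma_\infty=1/(d+2)$. Suppose a chain has $s_M<1/(d+2)$. By (C3), $u_j+\lambda_j\ge d^\circ/(d+2)$ for all $j$. Summing (C2) gives $\sum_j\lambda_j\le D_Ls_M$, and (C1) gives $\sum_ju_j\le((M-1)d_H+D_H)s_M$. Therefore

$$\frac{Md^\circ}{d+2}\le\big((M-1)d_H+D\big)s_M\le Md^\circ s_M,$$

a contradiction.

*Part 4.* Take $\kappa_j=\lambda_j=0$, $c_j=d_Hs_j$, and $s_j=\sigma_\infty(1-t^j)$, with $t\in(0,1)$ chosen as follows. If $d_H\ge a(d+2)$, then $t=1-d_H/D_H$ gives $u_j=a$. Otherwise $d_H=d$ and $\sigma_\infty=1/(d+2)$, and $t=(D_H-d)/(D_H+2)$ gives $u_j+2s_j=1$. In both cases we obtain a chain with $s_M<\sigma_\infty$.

*Part 5.* Again $\sigma_\infty=1/(d+2)$. Suppose a chain has $s_2<1/(d+2)$. Then $u_j\le D_Hs_j<a$, so the second alternative of (C3) holds for $j=1,2$. Adding these two inequalities and using (C1) and (C2) gives

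$$2\le(d+2-D_L)s_1+(D+2)s_2\le(d+D_H+4)s_2\le2(d+2)s_2,$$

a contradiction. ∎
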